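# Minimax Estimation of Treatment Effects on Extreme Events

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normalized Extreme Treatment Effect (NETE) of Tan, Blanchet and Syrgkanis measures how an intervention changes the loss caused by an exceptionally large shock. How accurately can it be learned from data? For shocks from a Pareto-type factor model, the known answer is an upper bound that is never better than $n^{-1/3}$ and needs an external estimate of the growth exponent of the loss. We determine the minimax rate, including logarithmic factors, both when this exponent is known and when it is not. The rate improves the earlier bound polynomially in two regimes already under the original Lipschitz condition. For smooth outcomes and nearly Pareto factors it approaches $n^{-1/2}$. One regime requires separated factor directions, which holds automatically for square loading matrices.

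## 1 Introduction

A sea wall is built for storms larger than almost any on record, so its benefit has to be extrapolated from milder ones. Tan, Blanchet and Syrgkanis (2025), henceforth TBS, formalized this problem. They model the shock by a heavy-tailed vector $U$ with tail index $\beta$, let the outcome grow like $\|U\|^\alpha$, and define the NETE as the rescaled average treatment effect given that $\|U\|$ is large.

Their main theorem assumes that $U$ is a linear image of $m$ nearly Pareto factors, with closeness to Pareto measured by $s\in(0,1/2)$. It gives the rate $n^{-s}+n^{-1/(2+\max\{1,\beta\})}$, plus terms for the nuisance functions, the estimate of $\alpha$, and the departure from exact power growth. They prove no lower bound, and they leave open the estimation of $\alpha$ and a more adaptive choice of threshold.

Their estimator averages the observations above a threshold with equal weights. We improve on this in two ways. Signed weights can cancel the threshold bias to any order. Moderate shocks can also be used, provided they point in the directions that extreme shocks take.

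Suppose the outcome has Hölder smoothness $\nu\ge1$ in the direction of $U$, and approaches exact power growth at rate $\|U\|^{-\rho}$ with $\rho\in(0,\infty]$. TBS take $\nu=1$. Define
$$
\kappa=\frac\beta\rho+\min\{\beta,m-1\}\Big(\frac1\nu-\frac1\rho\Big)_+,\qquad \epsilon_n=n^{-s}+\bar\epsilon_n,\tag{1}
$$
$$
\bar\epsilon_n=\begin{cases}(n\log n)^{-1/(2+\kappa)}&\text{if }\beta=m-1\text{ and }\rho>\nu,\\ n^{-1/(2+\kappa)}&\text{otherwise.}\end{cases}
$$
Our contributions are the following.

1. We sharpen the finite-sample bound of TBS at every threshold. The tail-index term $n^{-1/(2+\beta)}$ disappears, and the bias $t^{-\min\{1,\beta\}}$ becomes $t^{-\nu}$ (Theorem 3.3). The threshold can be chosen from the data (Corollary 3.7).
2. For known $\alpha$, the minimax rate is $\epsilon_n$, and it is attained without knowing $\beta$ (Theorems 3.4 and 3.6).
3. We construct an estimator of $\alpha$ and show that the minimax rate for unknown $\alpha$ is $\epsilon_n+n^{-\rho/(2\rho+\beta)}\log n$ (Theorems 3.5 and 3.6).

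**Related Work.** To our knowledge, TBS give the only earlier rate for the NETE. The factor class is due to Zhang et al. (2023). They estimate its spectral measure with $\beta$ known, prove an $n^{-s}$ lower bound, and attain it under additional assumptions. Their problem has no outcome variable, so $\kappa$ does not arise there. Our $n^{-s}$ lower bound is of the same type as theirs, and both descend from Hall and Welsh (1984). The logarithmic cost of an unknown exponent also has a classical counterpart in that paper.

Kernel weighting and bias correction for extremes appear in Csörgő et al. (1985) and Fougères et al. (2015). We build our kernel by iterating the standard Stein identity of the Pareto law. We also borrow doubly robust scores (Chernozhukov et al., 2018), moment projection (Wu and Yang, 2020), weights that minimize an error bound (Sacks and Ylvisaker, 1978; Kallus, 2020), and the selection rule of Lepski (1990). Gaïffas (2005) shows how the local mass of a degenerate design governs pointwise regression, which is the mechanism behind $\kappa$.

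Regression on extreme covariates (Clémençon et al., 2023) and extremal quantile treatment effects (Deuber et al., 2024; Carl et al., 2026) have different targets.

## 2 Preliminary

**Causal Inference.** We observe $2n$ i.i.d. copies of $(X,D,Y,U)$, $n\ge2$, split into folds $\mathcal D_1,\mathcal D_2$ of size $n$. Here $X$ is a covariate, $D\in\{0,1\}$ a treatment, $Y=Y(D)$ the outcome and $U\in\mathbb R_+^{d_u}$ the shock. Let $p(x)=\mathbb P(D=1\mid X=x)$ and $f(X,D,U)=\mathbb E[Y\mid X,D,U]$.

**Assumption 2.1 (Exogeneity).** $U$ is independent of $(X,D)$, $(Y(0),Y(1))\perp D\mid X,U$, and $0<p<1$.

**Extreme Value Theory.** Let $\|\cdot\|$ be the $\ell_1$-norm, $R=\|U\|$ and $S=U/R$. Thus $S$ lies in the unit simplex $\mathbb S$. Let $q_0(z)=\prod_{j=1}^m\beta(1+z_j)^{-\beta-1}$ on $\mathbb R_+^m$. The following is the model of TBS and Zhang et al. (2023), without its determinant condition.

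**Assumption 2.2 (Factor model).** $U=AZ$ with $A\in\mathbb R_+^{d_u\times m}$ and $m\ge d_u\ge2$. The column norms $a_j=\|A_{\cdot j}\|$ lie in $[\underline a,\bar a]\subset(0,\infty)$, and $\beta\in[\underline\beta,\bar\beta]\subset(0,\infty)$. For some $k\ge1$, the density $q$ of $Z$ satisfies $|q/q_0-1|\le\xi k^{-s}$, and $q/q_0$ is constant on $\{\|z\|>\zeta k^{(1-2s)/\beta}\}$. Here $0<\xi<1$ and $\zeta>0$.

With $\omega_j=A_{\cdot j}/a_j$ and $\Lambda=\sum_ja_j^\beta$, the spectral measure of $U$ is $\Pi=\Lambda^{-1}\sum_ja_j^\beta\delta_{\omega_j}$ (Zhang et al., 2023, Lemma 2.1). Only one of our estimators needs the next condition.

**Assumption 2.3 (Separation).** For some $\sigma>0$, $\det(AA^\top)\ge\sigma^2$ and distinct atoms of $\Pi$ are at least $\sigma$ apart.

Every matrix of rank $d_u$ satisfies this for some $\sigma$. When $m=d_u$, Hadamard's inequality shows that the determinant bound already gives separation $\sigma/\bar a^m$. The condition printed in TBS, $\det(A^\top A)\ge\sigma^2$, forces $m=d_u$. We also allow $m>d_u$, as their experiments do.

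**Notations.** Put $\lambda=\beta s/(1-2s)$, $\Pi\phi=\int\phi\,d\Pi$, and $\ell=\log(1/\delta)$ for $\delta\in(0,1/2)$.

The norm $\|\phi\|_{\mathcal H^\nu}$ is the largest of the sup-norms of the derivatives of $\phi$ up to order $j=\lceil\nu\rceil-1$ and the $(\nu-j)$-Hölder constants of those of order $j$. For a function on $\mathbb S$, we take the infimum over extensions to $\mathbb R^{d_u}$.

Unless stated otherwise, sums over $i$ run over $\mathcal D_2$, and $n_t=\#\{i:R_i>t\}$. Let $\mathcal T=\{2^j:j\ge1,\ 2^j\le2n^{1/\underline\beta}\}$. Expressions with $\rho=\infty$ are read as limits. Constants $c,C$ depend only on the fixed parameters of the assumptions and algorithms, and not on $n,t,\delta,k,A,\alpha,\beta$.

## 3 Treatment Effect on Extreme Events

### 3.1 Extreme Semi-parametric Model

Fix $L\ge1$ and $0<c_0<\min\{1/8,\underline\beta\}$.

**Assumption 3.1 (Asymptotic homogeneity).** There are $\alpha\in[0,\beta-c_0]$, a function $g$ with $|g|\le L$, and a nonincreasing $e:(1,\infty)\to[0,L]$ tending to zero, such that
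$$|r^{-\alpha}f(x,d,r\omega)-g(x,d,\omega)|\le e(r)\qquad(r>1,\ \omega\in\mathbb S).$$
The averages $g_d(\omega)=\mathbb Eg(X,d,\omega)$ satisfy $\|g_d\|_{\mathcal H^\nu}\le L$. Given $(X,D,U)$ with $R>1$, the noise $R^{-\alpha}(Y-f)$ is sub-Gaussian with variance proxy $L^2$.

The noise condition is not written out in TBS, but a deviation bound such as theirs needs some condition of this kind. The estimand is
$$\theta=\lim_{t\to\infty}\mathbb E\big[t^{-\alpha}(Y(1)-Y(0))\mid R>t\big].$$

### 3.2 Identification and Estimation

Under Assumptions 2.1, 2.2 and 3.1, Proposition 3.3 of TBS gives
$$\theta=\frac{\beta}{\beta-\alpha}\,\Pi\tau,\qquad\tau=g_1-g_0.\tag{2}$$

Let $\hat p$ and $\hat f$ be fitted on $\mathcal D_1$, and write $\hat p_1=\hat p$ and $\hat p_0=1-\hat p$. The doubly robust scores are
$$\Gamma_i^d=\hat f(X_i,d,U_i)+\frac{1\{D_i=d\}}{\hat p_d(X_i)}\big(Y_i-\hat f(X_i,d,U_i)\big).$$
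Given any estimate $\hat\alpha$, our estimators take the form
$$\hat\theta=\frac{\hat\beta}{\hat\beta-\hat\alpha}\sum_iW_iR_i^{-\hat\alpha}(\Gamma_i^1-\Gamma_i^0),\tag{3}$$
clipped to $[-2L\bar\beta/c_0,\,2L\bar\beta/c_0]$. An algorithm returns $0$ if one of its steps is undefined.

**Assumption 3.2 (Overlap and boundedness).** $\hat p\in[c_0,1-c_0]$, and $|\hat f(\cdot,d,U_i)|\le3LR_i^\alpha$ whenever $W_i\ne0$.

If this holds only with probability $1-\delta'$, add $\delta'$ to the failure probabilities below. Our bounds involve the realized errors $\Delta_\alpha=|\hat\alpha-\alpha|$,
$$\Delta_p=\|\hat p-p\|_{L^2(P_X)},\qquad\Delta_f=\max_{d,\ i:W_i\ne0}R_i^{-\alpha}\|(\hat f-f)(\cdot,d,U_i)\|_{L^2(P_X)}.$$
The choice $\hat f=0$ gives inverse propensity weighting, with $\Delta_f\le2L$. The choice $\hat f=\|u\|^{\hat\alpha}\hat g$, with $\hat\alpha$ and $\hat g$ fitted on $\mathcal D_1$, gives the doubly robust score of TBS.

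The first set of weights cancels the threshold bias. Fix an integer $N\ge\nu$ and a nonzero smooth $\chi\ge0$ supported in $[1,2]$. With $\mathcal E=r\,\frac d{dr}$, define
$$P_b(x)=\prod_{i=1}^m\prod_{j=0}^{N-1}(x-ib-j),\qquad Q_b(x)=\frac{P_b(x)}{x-b},\qquad K_b=Q_b(\mathcal E)\chi.$$
Informally, the factor indexed by $(i,j)$ removes a term of order $t^{-i\beta-j}$ from tail expectations.

**Algorithm 1 (Radial estimator $\hat\theta_t$, for $t\ge2$).**

1. Let $\hat\beta$ be the largest real root of $b\mapsto\sum_i(P_b(\mathcal E)\chi)(R_i/t)$.
2. Return (3) with $W_i=K_{\hat\beta}(R_i/t)\big/\sum_{i'}K_{\hat\beta}(R_{i'}/t)$.

For $\mu>0$, let $\hat t(\mu)$ be the smallest $t\in\{2,4,8,\dots\}$ with $n_t\le\min\{t^{2\mu},n^{2s}\}$.

The second set of weights uses moderate shocks near the atoms of $\Pi$. Let $\mathcal Q$ be the set of probability measures on $\mathbb S$ supported on at most $m$ points that are $\sigma$-separated and each have mass at least $(\underline a/\bar a)^{\bar\beta}/m$. Let $C_1$ be a sufficiently large constant.

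**Algorithm 2 (Local estimator).**

1. On $\mathcal D_1$, compute $\hat\beta$ and the weights $W'$ of Algorithm 1 at threshold $\hat t(N)$.
2. Let $\hat\Pi=\sum_j\hat w_j\delta_{\hat\omega_j}$ minimize $\max_\phi|\Pi'\phi-\sum_{i\in\mathcal D_1}W_i'\phi(S_i)|$ over $\Pi'\in\mathcal Q$. Here $\phi$ ranges over monomials of degree at most $4m$.
3. On $\mathcal D_2$, let $W^{(j)}$ minimize
$$J_j(W)=\|W\|_2+\sum_i|W_i|\big(\|S_i-\hat\omega_j\|^\nu+R_i^{-\rho}\big).$$
The constraints are $\|W\|_1\le C_1$, $W_i=0$ unless $1<R_i\le n$, and $\sum_iW_i\pi(S_i)=\pi(\hat\omega_j)$ for all polynomials $\pi$ of degree less than $\nu$.
4. Return (3) with $W=\sum_j\hat w_jW^{(j)}$.

To estimate $\alpha$, we compare two ranges of radii after balancing their directions.

**Algorithm 3 (Growth exponent).**

1. Consider $t\in\mathcal T$ and $W=W^--W^+$, where $W^-$ and $W^+$ are probability vectors supported on $\{i:t<R_i\le2t\}$ and $\{i:4t<R_i\le8t\}$ respectively. Choose $(t,W)$ to minimize
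$$J(t,W)=t^{-\rho}+\|W\|_2+\sup_{\|\phi\|_{\mathcal H^\nu}\le1}\Big|\sum_iW_i\phi(S_i)\Big|.$$
2. Return a minimizer $\hat\alpha$ of $|\sum_iW_i(R_i/3t)^{-\alpha'}\Gamma_i^0|$ over $\alpha'\in[0,\bar\beta]$.

### 3.3 Non-asymptotic Analysis

Assumptions 2.1, 2.2, 3.1 and 3.2 are in force throughout this subsection.

**Theorem 3.3 (Fixed threshold).** For every $t\ge2$, with probability at least $1-\delta$,
$$|\hat\theta_t-\theta|\le C\Big\{\Delta_p\Delta_f+\sqrt{\ell t^\beta/n}+t^{-\nu}+(\bar a\zeta/t)^{\lambda}+\Delta_\alpha\log t+e(t)\Big\}.$$
Given $N$, the constant does not depend on $s$, $\zeta$, $e$ or $\nu\in[1,N]$.

Theorem 3.5 of TBS has $t^{-\min\{1,\beta\}}+\ell n^{-1/(2+\beta)}$ in place of $t^{-\nu}$. The product form of our nuisance term is the usual one for doubly robust scores. From now on, except in Corollary 3.7, we take $e(r)=Lr^{-\rho}$.

**Theorem 3.4 (Rates).** Let $N\ge\max\{\nu,\bar\beta s/(1-2s)\}$, and choose $\hat\theta$ in one of the following ways.

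1. If $\rho\le\nu$ or $\beta<m-1$, use Algorithm 1 at threshold $\hat t(\min\{\nu,\rho\})$.
2. If $\rho>\nu$ and Assumption 2.3 holds, use Algorithm 2. Here $\beta$ is unrestricted.

Then, with probability at least $1-\delta$,
$$|\hat\theta-\theta|\le C\{\ell\epsilon_n+\Delta_p\Delta_f+\Delta_\alpha\log n\}.$$

The exponent $\alpha$ is not identified when $g\equiv0$, so its estimation requires a nondegeneracy condition.

**Theorem 3.5 (Growth exponent).** Suppose $g_0\ge c_0$ on the support of $S$. With probability at least $1-\delta$, Algorithm 3 satisfies
$$|\hat\alpha-\alpha|\le C\big\{\ell n^{-\rho/(2\rho+\beta)}+\ell\epsilon_n/\log n+\Delta_p\Delta_f\big\},$$
where $\Delta_f$ refers to the weights of Algorithm 3.

For the minimax statement, fix a known law of $(X,D)$ with $p\in[c_0,1-c_0]$. Let $\mathcal P_{\alpha,\beta}$ consist of the laws with exponents $\alpha,\beta$ that satisfy Assumptions 2.1–2.3 and 3.1 and have $g_0\ge c_0$. To exclude degenerate classes, suppose the constants admit a matrix $A^0$ whose columns are pairwise non-parallel and have norms less than $\bar a$.

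**Theorem 3.6 (Minimax rates).** For fixed $\beta$ and $\alpha\in[0,\beta-c_0]$, as $n\to\infty$,
$$\inf_{\hat\theta}\sup_{\mathcal P_{\alpha,\beta}}\mathbb E|\hat\theta-\theta|\asymp\epsilon_n,\qquad
\inf_{\hat\theta}\sup_{\bigcup_{\alpha'}\mathcal P_{\alpha',\beta}}\mathbb E|\hat\theta-\theta|\asymp\epsilon_n+n^{-\frac\rho{2\rho+\beta}}\log n.$$
Both rates are attained by estimators that do not use $\beta$, $A$ or $k$. If $\rho\le\nu$ or $\beta<m-1$, the same holds without Assumption 2.3.

With an unknown propensity, Theorems 3.4 and 3.5 give the same rates in probability whenever $\Delta_p\Delta_f\log n=O_P(\epsilon_n)$.

The estimators above are tuned using $s$, $\nu$ and $\rho$. For Algorithm 1 this can be avoided.

**Corollary 3.7 (Adaptive threshold).** Let $\ell_n=\log(|\mathcal T|/\delta)$, and let $C_2$ be a sufficiently large constant, independent of $s,\zeta,e$ and $\nu\le N$. Let $\check t$ be the smallest $t\in\mathcal T$ such that $|\hat\theta_t-\hat\theta_{t'}|\le C_2\sqrt{\ell_n/n_{t'}}$ for all $t'\ge t$ in $\mathcal T$. With probability at least $1-\delta$,
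$$|\hat\theta_{\check t}-\theta|\le C\min_{t\in\mathcal T}\Big\{\sqrt{\ell_nt^\beta/n}+t^{-\nu}+(\bar a\zeta/t)^\lambda+e(t)\Big\}+C\{\Delta_p\Delta_f+\Delta_\alpha\log n\},$$
where $\Delta_f$ is maximized over the thresholds in $\mathcal T$.

In case 1 of Theorem 3.4 and for fixed $\delta$, the minimum is within a factor $O(\sqrt{\log\log n})$ of $\epsilon_n$.

## 4 Comparison of Rates

Suppose $\alpha$ is known and the nuisance errors are negligible. Optimizing the bound of TBS over $t$ gives the exponent $\min\{s,1/(2+\kappa_0)\}$, where $\kappa_0=\max\{1,\beta,\beta/\rho\}$. We always have $\kappa\le\kappa_0$, and the gain is polynomial when $\kappa<\kappa_0$ and $s>1/(2+\kappa_0)$.

In the Lipschitz case, $\kappa<\kappa_0$ exactly when $\beta<\min\{1,\rho\}$, or when $\beta>m-1$ and $\rho>1$. In the remaining Lipschitz cases, Theorem 3.6 shows that the exponent of TBS is optimal. If $\nu>1$ and $\rho>1$, then $\kappa<\kappa_0$ for every $\beta$.

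The table gives the exponents for $\rho=\infty$ and $s=0.45$.

| $\nu$ | $\beta$ | $m$ | TBS | Minimax |
|---|---|---|---|---|
| 1 | 0.5 | any | 1/3 | 2/5 |
| 1 | 2.5 | 30 | 2/9 | 2/9 |
| 1 | 8 | 2 | 1/10 | 1/3 |
| 4 | 2.5 | 30 | 2/9 | 8/21 |
| 4 | 8 | 2 | 1/10 | 4/9 |

## 5 Conclusion

We determined the minimax rate for the NETE in the Pareto-type factor model, with known or unknown growth exponent. Three questions remain open.

- When $m>d_u$, $\rho>\nu$ and $\beta\ge m-1$, our sharp bound is not uniform over nearly parallel columns. Only the bound of Theorem 3.3 is.
- We do not show that the nuisance term is optimal.
- We prove adaptation to $(s,\nu,\rho)$ only for Algorithm 1.

The results concern rates. The constants grow with $m$ and $N$, and we have not evaluated the estimators numerically.

## A Proofs

The quantities $\hat\theta,\theta,\alpha$ and the output of Algorithm 3 are bounded. In proving an upper bound, we may therefore assume that its right side is below a small constant. A union bound over boundedly many events changes $\ell$ only by a constant factor.

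Since $1-\xi\le q/q_0\le1+\xi$ and $\underline a\max_jZ_j\le R\le m\bar a\max_jZ_j$,
$$\mathbb P(R>t)\asymp t^{-\beta}\qquad(t\ge1).\tag{4}$$

### A.1 Radial Weights

For $\psi$ supported in $[1,2]$, let $T_t(\psi,\phi)=t^\beta\,\mathbb E[\psi(R/t)\phi(S)]$. Let $T_t^0$ be its value when $q=q_0$, and $\hat T_t$ its empirical version. Put $\langle\psi\rangle=\Lambda\int\psi(r)\beta r^{-\beta-1}dr$. For smooth $\psi$, integration by parts gives $\langle\mathcal E\psi\rangle=\beta\langle\psi\rangle$.

Because $\|Az\|=a\cdot z$ on $\mathbb R^m_+$, we have $\psi(R/t)\phi(S)=\Phi_\psi(Z/t)$, where
$$\Phi_\psi(z)=\psi(a\cdot z)\,\phi\big(Az/(a\cdot z)\big).$$

**Lemma A.1.** Let $\psi$ be smooth with bounded $C^1$-norm, $\|\phi\|_{\mathcal H^1}\le1$, $t\ge1$ and $c_1=\min\{1,\underline\beta\}/2$. There is $c_q\in[1-\xi,1+\xi]$, depending only on $q$, such that
$$|T_t^0(\psi,\phi)-\langle\psi\rangle\Pi\phi|\le Ct^{-c_1},\qquad|T_t(\psi,\phi)-c_qT_t^0(\psi,\phi)|\le C(\bar a\zeta/t)^\lambda.$$

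*Proof.* The function $\Phi_\psi$ is bounded, Lipschitz, and zero on $\{a\cdot z<1\}$. With $\mathbf e_j$ the coordinate vectors,
$$\Big|\Phi_\psi(Z/t)-\sum_j\Phi_\psi(Z_j\mathbf e_j/t)\Big|\le C\sum_j1\Big\{Z_j\ge\frac t{m\bar a}\Big\}\min\Big\{1,\sum_{i\ne j}\frac{Z_i}t\Big\}.$$
Indeed, if no indicator equals one, the left side vanishes. If the $j$th does, compare $Z$ with $Z_j\mathbf e_j$, and each other $Z_i\mathbf e_i$ with $0$.

Under $q_0$, the right side has mean at most $Ct^{-\beta-c_1}$, by independence and $\min\{1,x\}\le x^{c_1}$. Also
$$t^\beta\,\mathbb E\Phi_\psi(Z_j\mathbf e_j/t)=\phi(\omega_j)\int\psi(a_jx)\beta(x+1/t)^{-\beta-1}dx=\frac{a_j^\beta}\Lambda\phi(\omega_j)\langle\psi\rangle+O(1/t).$$
Summing over $j$ proves the first bound.

Let $c_q$ be the value of $q/q_0$ for large $\|z\|$. On the set $\{\|z\|\le\zeta k^{(1-2s)/\beta}\}$ we have $k^{-s}\le(\zeta/\|z\|)^\lambda$. Hence $|q/q_0-c_q|\le2(\zeta/\|z\|)^\lambda$ everywhere. Since $R\ge t$ implies $\|Z\|\ge t/\bar a$, the second bound follows from (4). ∎

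**Lemma A.2 (Bias cancellation).** If $1\le\nu\le N$, $\|\phi\|_{\mathcal H^\nu}\le1$ and $t\ge1$, then
$$|T_t^0(P_\beta(\mathcal E)\chi,\phi)|+|T_t^0(K_\beta,\phi)-\langle K_\beta\rangle\Pi\phi|\le Ct^{-\nu}.$$

*Proof.* All expectations are under $q_0$. For smooth $u$ with compact support in $[0,\infty)$, integration by parts gives the Stein identity
$$\mathbb E[Z_iu'(Z_i)]=\beta\,\mathbb Eu(Z_i)-\beta u(0)-\mathbb Eu'(Z_i).\tag{5}$$
On $\mathbb R_+^m$, let $\mathcal E=z\cdot\nabla$. For $I\subset\{1,\dots,m\}$, let $Z_I$ be $Z$ with the coordinates outside $I$ set to zero. For a multi-index $\mathbf k$ and a smooth $\Phi$ with compact support in $\mathbb R_+^m\setminus\{0\}$, put
$$F_{I,\mathbf k}[\Phi]=t^{-|\mathbf k|}\,\mathbb E[(\partial^{\mathbf k}\Phi)(Z_I/t)].$$
We have $\partial^{\mathbf k}(\mathcal E-|\mathbf k|)=\mathcal E\partial^{\mathbf k}$. Applying (5) in each coordinate $i\in I$ therefore yields
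$$F_{I,\mathbf k}\big[(\mathcal E-|I|\beta-|\mathbf k|)\Phi\big]=-\sum_{i\in I}\big(\beta F_{I\setminus\{i\},\mathbf k}[\Phi]+F_{I,\mathbf k+\mathbf e_i}[\Phi]\big).\tag{6}$$

Suppose first that $\phi$ is smooth. The direction $Az/(a\cdot z)$ is constant along rays, so $\mathcal E\Phi_\psi=\Phi_{\mathcal E\psi}$. Thus
$$t^{-\beta}T_t^0(P_\beta(\mathcal E)\chi,\phi)=F_{\{1,\dots,m\},0}[P_\beta(\mathcal E)\Phi_\chi].$$
Expand the right side by repeated use of (6). A term indexed by $(I,\mathbf k)$ consumes the factor of $P_\beta$ indexed by $(|I|,|\mathbf k|)$. It is replaced by terms in which $|I|$ is smaller by one or $|\mathbf k|$ is larger by one. No pair repeats along a branch, so the required factor is still available whenever $I\ne\emptyset$ and $|\mathbf k|<N$.

Terms with $I=\emptyset$ vanish, because the test functions are zero near the origin. There remain boundedly many terms $F_{I,\mathbf k}[\Phi_\psi]$ with $|\mathbf k|=N$ and bounded coefficients, where $\psi$ is obtained from $\chi$ by applying the unused factors. Each is at most $Ct^{-N}\|\phi\|_{C^N}\mathbb P(R\ge t)$ in absolute value. Therefore
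$$|T_t^0(P_\beta(\mathcal E)\chi,\phi)|\le Ct^{-N}\|\phi\|_{C^N}.$$

Differentiation in $t$ gives
$$t\,\partial_tT_t^0(K_\beta,\phi)=T_t^0((\beta-\mathcal E)K_\beta,\phi)=-T_t^0(P_\beta(\mathcal E)\chi,\phi).$$
Integrating from $t$ to infinity, with the limit supplied by Lemma A.1, gives
$$|T_t^0(K_\beta,\phi)-\langle K_\beta\rangle\Pi\phi|\le Ct^{-N}\|\phi\|_{C^N}.$$

For general $\phi$, convolve at scale $1/t$ with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,N$. The result $\phi_t$ satisfies $\|\phi-\phi_t\|_\infty\le Ct^{-\nu}$ and $\|\phi_t\|_{C^N}\le Ct^{N-\nu}$. Apply the smooth case to $\phi_t$, and bound the contribution of $\phi-\phi_t$ by (4). ∎

**Lemma A.3.** Let $1\le\nu\le N$ and $\|\phi\|_{\mathcal H^\nu}\le1$. Suppose $B=\sqrt{\ell t^\beta/n}+t^{-\nu}+(\bar a\zeta/t)^\lambda\le c$. With probability at least $1-\delta$, Algorithm 1 satisfies
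$$|\hat\beta-\beta|+\Big|\sum_iW_i\phi(S_i)-\Pi\phi\Big|\le CB,\qquad\|W\|_1\le C,\qquad\|W\|_2^2\le Ct^\beta/n.$$

*Proof.* By (4) and Bernstein's inequality, with probability at least $1-\delta$ we have $\hat T_t(1_{[1,2]},1)\le C$, and $|\hat T_t-T_t|\le CB$ at the pairs $(\mathcal E^j\chi,1)$ and $(\mathcal E^j\chi,\phi)$ for $0\le j\le mN$. We work on this event.

By Lemma A.1, the coefficients of the polynomial $H(b)=\hat T_t(P_b(\mathcal E)\chi,1)$ are within $C(B+t^{-c_1})\le CB^{c_1/N}$ of those of $H_0(b)=c_q\langle\chi\rangle P_b(\beta)$. The degree of $H$ is at most $mN$. The degree of $H_0$ is exactly $mN$, and its leading coefficient is bounded away from zero. The roots of $H_0$ are $(\beta-j)/i$. Hence $\beta$ is a simple root, and all the others are at most $\beta-\min\{1,\beta/2\}$.

For small enough $c$, there is thus a constant $\iota>0$ such that $H$ changes sign on $[\beta-\iota,\beta+\iota]$, has derivative bounded away from zero there, and has no root beyond $\beta+\iota$. So $\hat\beta$ lies in this interval, and Lemmas A.1 and A.2 give
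$$|\hat\beta-\beta|\le C|H(\beta)|\le CB.$$

It follows that $|K_{\hat\beta}-K_\beta|\le CB\,1_{[1,2]}$. The same two lemmas now give
$$\hat T_t(K_{\hat\beta},\phi)=c_qQ_\beta(\beta)\langle\chi\rangle\,\Pi\phi+O(B),$$
and likewise with $1$ in place of $\phi$. The number $|Q_\beta(\beta)|=\prod_{(i,j)\ne(1,0)}((i-1)\beta+j)$ is bounded away from zero. Taking the ratio proves the first claim. It also shows that $|W_i|\le C(t^\beta/n)1\{t\le R_i\le2t\}$, which gives the other two. ∎

### A.2 Non-asymptotic Analysis of the Radial Estimator

Let $\mathcal F$ be generated by $\mathcal D_1$ and all the $U_i$, and put $\Psi_i^d=R_i^{-\alpha}\Gamma_i^d$. Since $U$ is independent of $(X,D)$, with $p_1=p$ and $p_0=1-p$,
$$\mathbb E[\Gamma_i^d\mid\mathcal F]=\mathbb E_Xf(X,d,U_i)+\mathbb E_X\Big[\Big(\frac{p_d}{\hat p_d}(X)-1\Big)(f-\hat f)(X,d,U_i)\Big].$$
At indices with nonzero weight, Cauchy–Schwarz gives
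$$\big|\mathbb E[\Psi_i^d\mid\mathcal F]-g_d(S_i)\big|\le e(R_i)+\Delta_p\Delta_f/c_0.\tag{7}$$
Given $\mathcal F$, these $\Psi_i^d$ are independent across $i$. They have bounded sub-Gaussian norms by Assumptions 3.1 and 3.2.

**Lemma A.4.** Let $W$ be $\mathcal F$-measurable and supported on $\{1<R_i\le\bar r\}$, with $\bar r\ge2$ and $\|W\|_1\le C$. With probability at least $1-\delta$, the estimator (3) satisfies
$$|\hat\theta-\theta|\le C\Big\{|\hat\beta-\beta|+\Big|\sum_iW_i\tau(S_i)-\Pi\tau\Big|+\sum_i|W_i|e(R_i)+\sqrt\ell\,\|W\|_2+\Delta_p\Delta_f+\Delta_\alpha\log\bar r\Big\}.$$

*Proof.* Let $\Psi_i=\Psi_i^1-\Psi_i^0$. By Hoeffding's inequality for sub-Gaussian sums, both $\sum_iW_i\Psi_i$ and $\sum_i|W_i||\Psi_i|$ are within $C\sqrt\ell\|W\|_2$ of their conditional means. We may assume that the right side of the claim is small, so the second sum is bounded.

When $\Delta_\alpha\log\bar r\le1$, we have $|R_i^{\alpha-\hat\alpha}-1|\le2\Delta_\alpha\log\bar r$ on the support of $W$. Hence the sum in (3) differs from $\sum_iW_i\Psi_i$ by at most $C\Delta_\alpha\log\bar r$. This step holds for each realization, so $\hat\alpha$ may depend on all the data.

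Now apply (7) and (2). The map $(\alpha,\beta)\mapsto\beta/(\beta-\alpha)$ is Lipschitz on bounded sets where $\beta-\alpha\ge c_0/2$, and clipping cannot increase the error. ∎

**Proof of Theorem 3.3.** Apply Lemma A.3 with $\phi=\tau/(2L)$ and Lemma A.4 with $\bar r=2t$. None of the constants used depends on $s,\zeta,e$ or $\nu\le N$. ∎

**Proof of Theorem 3.4, case 1.** For $\mu>0$, let
$$t_*=\max\{n^{1/(\beta+2\mu)},n^{(1-2s)/\beta}\},\qquad n_*=nt_*^{-\beta}=\min\{t_*^{2\mu},n^{2s}\}.$$
For large $n$, (4) and Chernoff's bound give $n_{t_*/C}>n_*\ge n_{Ct_*}$ with probability at least $1-2e^{-cn_*}$. On this event $\hat t(\mu)\in[t_*/C,2Ct_*]$. This interval contains boundedly many powers of two, and each of them satisfies
$$\sqrt{t^\beta/n}+t^{-\mu}+t^{-\lambda}\le Cn_*^{-1/2}.\tag{8}$$

In case 1, $\mu=\min\{\nu,\rho\}$ and $\kappa=\beta/\mu$, so $n_*^{-1/2}\asymp\epsilon_n$. We may assume $n_*\ge C\ell$. Apply Theorem 3.3 at each of these thresholds. ∎

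**Proof of Corollary 3.7.** Put $v_t=\sqrt{\ell_nt^\beta/n}$ and $\hat v_t=\sqrt{\ell_n/n_t}$. Let $B(t)$ be the sum of the terms other than $v_t$ in the claimed bound, so that $B$ is nonincreasing. By Theorem 3.3, Bernstein's inequality and a union bound, the following hold for all $t\in\mathcal T$ with probability at least $1-\delta$:
$$|\hat\theta_t-\theta|\le C\min\{1,v_t+B(t)\},\qquad\hat v_t\ge c\min\{1,v_t\},\qquad\hat v_t\le Cv_t\ \text{ if }v_t\le c.$$

Let $t_0$ be the smallest $t\in\mathcal T$ with $v_t\ge B(t)$. If there is none, then $B\ge v_{\max\mathcal T}\ge c$ on $\mathcal T$ and the claim is trivial. Otherwise, monotonicity gives $v_{t_0}\le2^{\beta/2}\min_t\{v_t+B(t)\}$, so we may assume $v_{t_0}\le c$.

For $t\ge t_0$ we have $|\hat\theta_t-\theta|\le C\hat v_t$, and $\hat v_t$ is nondecreasing. Hence $t_0$ passes the test when $C_2\ge2C$. So $\check t\le t_0$, and $|\hat\theta_{\check t}-\theta|\le(C_2+C)\hat v_{t_0}\le C'v_{t_0}$. ∎

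### A.3 Non-asymptotic Analysis of the Local Estimator

**Lemma A.5.** Suppose the moments of $\Pi,\Pi'\in\mathcal Q$ up to degree $4m$ differ by at most $B\le c$. Then their atoms can be paired so that locations and masses differ by at most $CB$.

*Proof.* Write $\Pi=\sum_jw_j\delta_{x_j}$ and $\Pi'=\sum_jw_j'\delta_{x_j'}$, each with distinct atoms. Integrating $\prod_j\|x-x_j\|_2^2$ shows that every atom of $\Pi'$ is within $CB^{1/(2m)}$ of an atom of $\Pi$. The converse holds by symmetry. By separation, this defines a bijection $x_j\leftrightarrow x_j'$.

The polynomial $\pi_j(x)=\prod_{i\ne j}\|x-x_i\|_2^2\|x-x_i'\|_2^2$ is bounded below at $x_j$ and $x_j'$, and vanishes at all other atoms. Integrating the coordinates of $\pi_j(x)(x-x_j)$ gives $\|x_j'-x_j\|\le CB$. Integrating $\pi_j$ then gives $|w_j'-w_j|\le CB$. ∎

We next describe the design near an atom. Fix a column $j$, and let $V=(a_iZ_i/R)_{i\ne j}$. Then $S=\omega_j+\Omega_jV$, where $\Omega_j$ has columns $\omega_i-\omega_j$.

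**Lemma A.6.** Let $h\le1/(2m)$, $r\ge1$ and $v\in[0,h]^{m-1}$. The density of $(R,V)$ at $(r,v)$ is at most $Cr^{m-2-\beta}$. If $rh\le8$, it is also at least $cr^{m-2-\beta}$.

*Proof.* The density equals $q(z)r^{m-1}/\prod_ia_i$, where $z_i=rv_i/a_i$ for $i\ne j$ and $z_j=r(1-\sum_iv_i)/a_j\asymp r$. We have $q\asymp q_0$. The $j$th factor of $q_0$ is of order $r^{-\beta-1}$. The other factors are bounded above, and are bounded below when $rh\le8$. ∎

**Proof of Theorem 3.4, case 2.**

*Step 1: the atoms.* Since $N\ge\lambda$, taking $\mu=N$ in (8) gives $n_*=n^{2s}$. Apply Lemma A.3 on $\mathcal D_1$, with $N$ in place of $\nu$, to each monomial of degree at most $4m$ and each threshold covered by (8). Since $\Pi\in\mathcal Q$, the moments of $\hat\Pi$ and $\Pi$ differ by at most $C\sqrt\ell\,n^{-s}$. By Lemmas A.3 and A.5, the errors in $\hat\beta$, in the atoms and in their masses are all at most $\epsilon:=C\sqrt\ell\,\epsilon_n$.

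We may assume $\epsilon_n\le\epsilon\le c$. As $\tau$ is Lipschitz, $|\hat\Pi\tau-\Pi\tau|\le C\epsilon$. From now on we condition on $\mathcal D_1$.

*Step 2: observations near an atom.* Fix an estimated atom, and index the columns so that it is $\hat\omega_j$ and is paired with $\omega_j$. Put $h=\epsilon^{1/\nu}\ge\epsilon$ and $t=\epsilon^{-1/\rho}\in[1,1/h]$. Consider
$$E=\{t<R\le2/h,\ V\in[0,h]^{m-1}\},$$
and note that $2/h\le n$. By Lemma A.6, the density of $V/h$ given $E$ is bounded above and below on the unit cube, and
$$\mathbb P(E)\asymp h^{m-1}\int_t^{2/h}r^{m-2-\beta}dr.$$
Restrict the integral to $[1/h,2/h]$ if $\beta\le m-1$, and to $[t,2t]$ otherwise. This gives $\mathbb P(E)\ge c\epsilon^\kappa$. If $\beta=m-1$, the full integral gives $\mathbb P(E)\ge c\epsilon^\kappa\log(1/\epsilon)$.

Since $\epsilon\ge\bar\epsilon_n$, in all cases $n\mathbb P(E)\ge c\bar\epsilon_n^{-2}\ge c\epsilon_n^{-2}$. We may assume this is a large multiple of $\ell$. So, with probability at least $1-\delta$, the number $n_E$ of observations in $E$ is at least $c\epsilon_n^{-2}$.

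*Step 3: a feasible weight vector.* Let $x_i=(S_i-\hat\omega_j)/h=x_0+\Omega_jV_i/h$, where $\|x_0\|\le1$ and $V_i$ now denotes the value of $V$ for observation $i$. These points lie in the hyperplane of vectors with coordinate sum zero. Let $\mathbf b$ be a fixed basis of the polynomials of degree less than $\nu$ on this hyperplane.

Since $A$ has rank $d_u$, $\Omega_j$ maps onto the hyperplane. Hence $\int_{[0,1]^{m-1}}\mathbf b\mathbf b^\top(x_0+\Omega_jv)\,dv$ is positive definite. Its least eigenvalue is uniformly positive, by continuity and compactness of the admissible set of $(x_0,A)$.

Condition on which observations fall in $E$, and apply Hoeffding's inequality entrywise. With probability at least $1-\delta$,
$$\hat G=n_E^{-1}\sum_{i\in E}\mathbf b(x_i)\mathbf b(x_i)^\top\succeq cI.$$
The weights $W_i^*=n_E^{-1}\mathbf b(0)^\top\hat G^{-1}\mathbf b(x_i)1\{i\in E\}$ reproduce polynomials at $\hat\omega_j$ and satisfy $|W_i^*|\le C/n_E$. They are therefore feasible for large $C_1$, and
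$$J_j(W^{(j)})\le J_j(W^*)\le C\epsilon.$$
The latent factors serve only to bound this minimum. The minimizer $W^{(j)}$ itself is $\mathcal F$-measurable.

*Step 4: conclusion.* Taylor's theorem and polynomial reproduction give
$$\Big|\sum_iW_i^{(j)}\tau(S_i)-\tau(\hat\omega_j)\Big|\le CJ_j(W^{(j)})\le C\epsilon.$$
Average over $j$ with weights $\hat w_j$. Each of $|\sum_iW_i\tau(S_i)-\Pi\tau|$, $\sum_i|W_i|e(R_i)$ and $\|W\|_2$ is then at most $C\epsilon$. Lemma A.4 with $\bar r=n$ completes the proof. ∎

### A.4 The Growth Exponent

**Lemma A.7.** Let $u_n=n^{-\rho/(2\rho+\beta)}+\epsilon_n/\log n$, and suppose $\ell u_n\le c$. With probability at least $1-\delta$, the minimum in Algorithm 3 is at most $C\sqrt\ell\,u_n$.

*Proof.* Let $\gamma_0=\nu/(2\nu+m-1)$, and fix $\gamma$ with $\gamma_0<\gamma<\min\{1/2,\nu/(m-1)\}$. Let $t\in\mathcal T$ satisfy $t\ge2m$ and $M:=nt^{-\beta}\ge C\ell$. We first show that, with probability at least $1-\delta$,
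$$\min_WJ(t,W)\le C\big(t^{-\rho}+\sqrt{\ell/M}+t^{-\nu}M^{-\gamma}\big).\tag{9}$$

Use Lemma A.6 with $j=1$ and $h=1/t$. Let $E^\pm$ be the event that $V\in[0,h]^{m-1}$ and $R$ lies in the range of radii assigned to $W^\pm$. Then $\mathbb P(E^\pm)\asymp t^{-\beta}$, so both counts $n^\pm$ are at least $cM$ with probability at least $1-\delta$.

Given the index sets, the points $v_i=V_i/h$, $i\in E^\pm$, are i.i.d. with a density $q^\pm\asymp1$ on the unit cube. Put $\tilde W_i^\pm=1\{i\in E^\pm\}/(n^\pm q^\pm(v_i))$. For both signs, $\sum_i\tilde W_i^\pm\phi(S_i)$ has the same conditional mean, namely $\int_{[0,1]^{m-1}}\phi(\omega_1+h\Omega_1v)\,dv$.

For $\|\phi\|_{\mathcal H^\nu}\le1$, Taylor's theorem gives $\phi(\omega_1+h\Omega_1v)=\pi(v)+h^\nu\psi(v)$. Here $\pi$ is a polynomial of degree less than $\nu$ with bounded coefficients, and $\psi$ lies in a fixed $\mathcal H^\nu$-ball on the cube. By Hoeffding's inequality, the polynomial part deviates from its mean by at most $C\sqrt{\ell/M}$, uniformly in $\phi$.

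The ball has sup-norm entropy at most $Cy^{-(m-1)/\nu}$ at scale $y$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Multiplication by $1/q^\pm$ preserves this bound. By Dudley's inequality, the expected uniform deviation over $\psi$ is at most
$$C\inf_{0<y_0<1}\Big\{y_0+M^{-1/2}\int_{y_0}^Cy^{-(m-1)/(2\nu)}dy\Big\}\le CM^{-\gamma}.$$
McDiarmid's inequality adds $C\sqrt{\ell/M}$. Finally, $\sum_i\tilde W_i^\pm=1+O(\sqrt{\ell/M})$ and $\|\tilde W^\pm\|_2\le CM^{-1/2}$. Normalizing $\tilde W^\pm$ to probability vectors proves (9).

If $\rho\le\nu$, take $t\asymp n^{1/(2\rho+\beta)}$, which proves the lemma.

If $\rho>\nu$, let $\varepsilon=n^{-1/(2+\kappa)}$ and $t\asymp\varepsilon^{-x}$, with $x\in[1/\rho,\kappa/\beta]$. This interval has length at least $c$. Up to constants and $\sqrt\ell$, the three terms in (9) are powers of $\varepsilon$ with exponents
$$\rho x,\qquad1+\tfrac12(\kappa-\beta x),\qquad\nu x+\gamma(2+\kappa-\beta x).$$
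The first two exceed one in the interior of the interval.

Let $x_0=\kappa/\beta=1/\nu$ if $\beta\le m-1$, and $x_0=1/\rho$ otherwise. In both cases $\kappa-\beta x_0=(m-1)(1/\nu-x_0)\ge0$. The third exponent at $x_0$ is therefore at least
$$1+x_0\big(\nu-\gamma_0(m-1)\big)+2(\gamma-\gamma_0)\ge1+2(\gamma-\gamma_0).$$
Move $x$ a small fixed distance from $x_0$ into the interval. All three exponents are then at least $1+c$, and $\varepsilon^{1+c}\le C\epsilon_n/\log n$.

In both cases, $t$ grows polynomially, is $O(n^{1/\beta})$, and gives $M^{-1/2}\le Cu_n$. So $t$ can be taken in $\mathcal T$, and the conditions for (9) follow from $\ell u_n\le c$. ∎

**Proof of Theorem 3.5.** Let $(t,W)$ be the minimizer, $J$ its value, and $x_i=R_i/3t$. Define
$$G(\alpha')=\sum_iW_ix_i^{\alpha-\alpha'}\Psi_i^0,\qquad G_0(\alpha')=\sum_iW_ix_i^{\alpha-\alpha'}g_0(S_i).$$
The criterion in Algorithm 3 equals $(3t)^\alpha|G|$, so $\hat\alpha$ minimizes $|G|$.

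We have $x_i\in[1/3,2/3]$ where $W_i>0$, and $x_i\in[4/3,8/3]$ where $W_i<0$. Since $g_0\ge c_0$ and $\|W\|_1=2$, it follows that $G_0'\ge c$ on $[0,\bar\beta]$. Moreover, $|G_0(\alpha)|\le LJ$.

Let $\tilde G=G-\mathbb E[G\mid\mathcal F]$. Then $\sup|\tilde G|\le|\tilde G(0)|+\int_0^{\bar\beta}|\tilde G'|$. By the triangle inequality, the right side has conditional sub-Gaussian norm at most $C\|W\|_2$. Together with (7), this gives
$$\sup|G-G_0|\le C(\sqrt\ell\,J+\Delta_p\Delta_f)$$
with probability at least $1-\delta$. Since $|G(\hat\alpha)|\le|G(\alpha)|$,
$$c|\hat\alpha-\alpha|\le|G_0(\hat\alpha)-G_0(\alpha)|\le2\sup|G-G_0|+2LJ.$$
Lemma A.7 completes the proof. ∎

### A.5 Minimax Rates

**Proof of Theorem 3.6.** For the upper bounds, take $\hat p=p$ and $\hat f=0$, so that $\Delta_p\Delta_f=0$. Use case 1 of Theorem 3.4 if $\rho\le\nu$ or Assumption 2.3 is dropped, and case 2 otherwise. Take $\hat\alpha=\alpha$ for the first rate and the output of Algorithm 3 for the second. These estimators do not depend on $\delta$, so integrating the tail bounds of Theorems 3.4 and 3.5 gives the stated risks.

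For the lower bounds, we use the two-point inequality (Tsybakov, 2009, Theorem 2.2). If two laws of the sample have Kullback–Leibler divergence at most $K$, every estimator has risk at least $e^{-K}|\theta-\theta'|/8$ under one of them. Constants may now depend on $\alpha$ and $\beta$.

In each construction, $Y(d)=f(X,d,U)+R^\alpha\varepsilon$ with an independent $\varepsilon\sim N(0,1)$. The baseline has loading matrix $A^0$, factor density $q_0$, and $f=R^\alpha g$. Index the columns so that $\omega_1$ is a vertex of the convex hull of the $\omega_j$. The directions are distinct, so some vector $b$ satisfies
$$b\cdot(\omega_j-\omega_1)\ge1\qquad(j\ne1).\tag{10}$$

*The term $n^{-s}$.* Take $g(x,d,\omega)=1/4+c\,d\,b\cdot(\omega-\omega_1)$ with $c$ small. Then $\tau(\omega_1)=0$ and $\Pi\tau>0$. Let $y=cn^{-s}$, and obtain $A'$ from $A^0$ by multiplying its first column by $1+y$. For large $n$, this matrix is admissible. By (2), the change lowers $\theta$ by at least a constant times $y$.

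Put $q_1(z)=(1+y)q_0((1+y)z_1,z_2,\dots,z_m)$. The pairs $(A',q_1)$ and $(A^0,q_0)$ give the same law of $U$, and $q_1/q_0\in[(1+y)^{-\beta},1+y]$.

Let $z_*=\zeta n^{(1-2s)/\beta}$. Define $q'=q_1$ on $\{\|z\|\le z_*\}$ and $q'=c'q_0$ elsewhere, where $c'$ makes $q'$ a density. The constant $c'$ is an average of $q_1/q_0$, so it lies in the same interval. Thus $q'$ satisfies Assumption 2.2 with $k=n$ when $c$ is small. Furthermore,
$$\mathrm{KL}(q'\,\|\,q_1)\le\int\frac{(q'-q_1)^2}{q_1}\le Cy^2z_*^{-\beta}\le C/n.$$
By data processing, the sample from $(A',q')$ has bounded divergence from the baseline sample.

*The term $\bar\epsilon_n$.* Take $g\equiv1/4$, $\epsilon=\bar\epsilon_n$, $h=\epsilon^{1/\nu}$ and $t=\epsilon^{-1/\rho}$. Let $\vartheta\ge0$ be smooth and supported in the unit ball, with $\vartheta(0)=1$. Keep the law of $U$ fixed, and set
$$f'=f+c\,d\,R^\alpha\epsilon\,\vartheta\big((S-\omega_1)/h\big)1\{R>t\}.$$
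Its limit $g'$ satisfies the Hölder bound because $\epsilon=h^\nu$. Its homogeneity remainder is at most $Cc\,\epsilon\,1\{r\le t\}\le Lr^{-\rho}$ for $r>1$. Since $\omega_1$ is an atom of $\Pi$, $\theta'-\theta$ is at least a constant times $\epsilon$.

By (10), $\|S-\omega_1\|\le h$ forces every coordinate of $V$ (defined with $j=1$) to be at most $Ch$. With $\bar t=\max\{t,1/h\}$, Lemma A.6 and (4) give
$$\mathbb P(R>t,\ \|S-\omega_1\|\le h)\le Ch^{m-1}\int_t^{\bar t}r^{m-2-\beta}dr+C\bar t^{-\beta}.$$
If $\rho\le\nu$, the right side is $O(t^{-\beta})$. If $\rho>\nu$, it is $O(h^\beta)$, $O(h^\beta\log(1/h))$ or $O(h^{m-1}t^{m-1-\beta})$, according as $\beta$ is less than, equal to or greater than $m-1$. By (1), it is $O(1/(n\epsilon^2))$ in every case. The divergence between the Gaussian samples is at most $Cn\epsilon^2$ times this probability, so it is bounded. This proves the first lower bound.

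*The logarithmic term.* For $\rho=\infty$ this term is $n^{-1/2}\log n=o(n^{-s})$, so assume $\rho<\infty$. Fix $\alpha\in[0,\beta-c_0)$, and take
$$g=(1+d)/4,\qquad t=n^{1/(2\rho+\beta)},\qquad y=\min\{1,\rho\}\,t^{-\rho}.$$
Keep the law of $U$ fixed, and set $f'=f\max\{1,R/t\}^y$. This function has exponent $\alpha+y$ and limit $g'=t^{-y}g$. Its remainder vanishes for $r\ge t$. For $1<r<t$ it is at most
$$r^{-y}-t^{-y}\le y\log(t/r)\le(y/\rho)(t/r)^\rho\le r^{-\rho}.$$
The noise condition still holds, because $R^{-y}\le1$ for $R>1$. As $y\log t\to0$, the alternative lies in $\mathcal P_{\alpha+y,\beta}$ for large $n$.

By (4), the divergence between the samples is at most
$$Cn\,\mathbb E\big[((R/t)^y-1)^2\,1\{R>t\}\big]\le Cny^2t^{-\beta}\le C.$$
Finally, $\theta\ge1/4$ and $\theta'/\theta=t^{-y}(\beta-\alpha)/(\beta-\alpha-y)$. For large $n$, therefore,
$$|\theta'-\theta|\ge cy\log t\asymp n^{-\rho/(2\rho+\beta)}\log n.$$
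Together with the first lower bound, this proves the second. ∎
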